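# Error Feedback over Time-Varying Networks: The Price of Silent Links

Claude

*Autonomous unpublished manuscript*

***Abstract*— Error feedback lets decentralized gradient descent keep its standard convergence rates under quantization over a time-varying network, provided that every link, on or off, carries a message in every round. We ask what happens when a link that is off carries nothing. Consider $n$ agents of degree at most $\Delta$, with doubly stochastic weights whose nonzero entries are bounded below. We prove that the largest tolerable relative variance of the quantizer drops from a constant to $\Theta\big(1/(\Delta\ln(en/\Delta))\big)$. In particular, no fixed variance bound suffices on large rings. The loss disappears if each sender subtracts its own quantization error. The threshold is then exactly $\delta/(2-\delta)$, where $\delta$ is the smallest self-weight, and a static pair of agents is a worst case among all these networks. With damping that depends on the quantizer alone, every unbiased quantizer of finite relative variance becomes admissible.**

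## I. Introduction

Agents that optimize over bandwidth-limited links can save communication by sending only the quantized difference between their state and a reference that the receiver already holds. Reisizadeh, Touri, and Mohajer [1] studied this feedback mechanism over time-varying directed networks. They obtained the rate $\mathcal O(T^{-1})$ for strongly convex costs and $\mathcal O(T^{-1/2+\epsilon})$ for convex costs, when the relative variance $\omega$ of the quantizer is below a problem-dependent level.

In their model only the weights vary. Each agent transmits to all of its potential neighbors in every round, including those that give it weight zero, and this keeps the references fresh. If a zero weight represents a failed or unscheduled link, no message is delivered and the reference goes stale. This paper asks: *how accurate must the quantizer be when inactive links are silent?*

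**Related Works.** Difference compression is well understood on static undirected graphs. Arbitrary compression is handled in [2], [4], a variance condition involving only the smallest eigenvalue of the weight matrix is given in [3], and accelerated rates were recently obtained in [5]. Static directed graphs are treated in [6], which leaves time-varying graphs to future work.

For time-varying graphs, vanishing mixing weights give a slower $\mathcal O(T^{-1/2})$ rate for strongly convex costs [7], and a method specific to sparsification appears in [8]. The closest works to ours that keep one reference per link are [9] and [10]. The former treats consensus with a prescribed scaling sequence and gains tuned to the network. The latter allows biased compressors and non-convex costs on randomly sampled undirected graphs, with step-sizes that depend on the spectrum of the graph. We know of no earlier sharp threshold for silent links. Nor do we know of a linearly convergent averaging scheme for arbitrary unbiased quantizers over switching directed links whose tuning is independent of the network.

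Several ingredients are borrowed. Compensating the sender to preserve the average is classical [11], [2], and slowly updated references come from [12]. Proposition 1 is a mean-square small-gain argument in the spirit of [13], and (15) rests on the usual quadratic dissipation identity [14]. Bounds on the total motion of averaging systems, related to Lemma 1, appear in [15], [16]. The logarithm in Section IV arises as in the second-moment calculation for marginal pinning [17].

**Contributions.** First, we determine the threshold for the method of [1] with silent links, up to a constant factor, for all network sizes and degrees. The main tool is an entropy bound on the total motion of a time-inhomogeneous averaging system. Second, we find the exact threshold under sender compensation. It does not depend on the size, the degree, the connectivity, or the length of the silences. We also bound the averaging time of the compensated method, to which the length of the silences contributes only additively.

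**Notation and Basic Terminology.** States are row vectors in $\mathbb R^d$, stacked into $n\times d$ matrices. For a positive stochastic vector $\mathbf r$ with smallest entry $r_{\min}$, let $\|A\|_{\mathbf r}^2=\sum_i r_i\|A_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_{\mathbf r}$. Let $\iota_j$ be the $j$th unit vector of $\mathbb R^n$ divided by $r_j$, so that $\langle\iota_j,y\rangle_{\mathbf r}=y_j$. We write $x\wedge z=\min(x,z)$.

## II. Problem Setup and Main Results

### A. Problem Setup

The $n\ge2$ agents seek a minimizer $\mathbf x^\star$ of
$$f(\mathbf x)=\sum_{i=1}^n r_if_i(\mathbf x).\tag{1}$$
They communicate over a set $\mathcal E$ of directed links without loops, with in-degrees and out-degrees at most $\Delta\le n-1$. For $i\neq j$, the weight $W_{ij}(t)$ vanishes unless $(j,i)\in\mathcal E$. The link $(j,i)$ is *active* in round $t\geq1$ if $W_{ij}(t)>0$.

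Both ends of $(j,i)$ know when it is active, and both store a reference $\mathbf p_{ij}$, initially zero. Nothing happens on an inactive link. On an active link, agent $j$ sends $Q(\mathbf x_j(t)-\mathbf p_{ij})$, and both ends compute
$$\hat{\mathbf x}_{ij}(t)=\mathbf p_{ij}+Q(\mathbf x_j(t)-\mathbf p_{ij}),\qquad \mathbf p_{ij}\leftarrow(1-\beta)\mathbf p_{ij}+\beta\hat{\mathbf x}_{ij}(t).\tag{2}$$

The **plain scheme** takes $\beta=1$ and the state update of [1]:
$$\mathbf x_i(t+1)=W_{ii}(t)\mathbf x_i(t)+\sum_{j\ne i}W_{ij}(t)\hat{\mathbf x}_{ij}(t)-\alpha(t)\nabla f_i(\mathbf x_i(t)).\tag{3}$$
Here $\alpha(t)=\alpha_0/(t+\tau)^\nu$ with $\alpha_0>0$, $\tau\ge0$, and $\nu\in(0,1]$.

The **compensated scheme** allows any $\beta\in(0,1]$ and subtracts from (3) the errors that agent $i$ has just sent out,
$$\sum_{k\ne i}\frac{r_kW_{ki}(t)}{r_i}\big(\hat{\mathbf x}_{ki}(t)-\mathbf x_i(t)\big).\tag{4}$$
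This needs no extra messages if each agent knows these coefficients for its outgoing links.

The initial state $X(1)$ is deterministic. We set $\bar{\mathbf x}(t)=\mathbf r^TX(t)$ and $\phi(t)=\mathbb E\|X(t)-\mathbf 1\bar{\mathbf x}(t)\|_{\mathbf r}^2$.

### B. Assumptions

*Assumption 1 (**Quantizer**):* Each call of $Q$ uses fresh randomness. For some $\omega>0$ and all $\mathbf x$, we have $\mathbb E\,Q(\mathbf x)=\mathbf x$ and $\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\omega\|\mathbf x\|^2$.

*Example 1:* Keep each coordinate with probability $1/(1+\omega)$, and multiply the kept coordinates by $1+\omega$. The variance bound then holds with equality for all $\mathbf x$. We call any quantizer with this property *tight*.

*Assumption 2 (**Connectivity**):* The sequence $\{W(t)\}$ is deterministic and satisfies the following.

(a) $W(t)$ is row-stochastic and $\mathbf r^TW(t)=\mathbf r^T$.

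(b) Nonzero entries are at least $\eta>0$, and diagonal entries are at least $\delta\ge\eta$.

(c) The links active during any $B$ consecutive rounds form a strongly connected graph.

(d) Each link is active at least once in any $D$ consecutive rounds.

Condition (d) is the bounded intercommunication interval of [18]. None of our conditions on $\omega$ involves $B$ or $D$.

*Assumption 3 (**Objective Functions**):* Each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer.

### C. Main Results and Discussion

We say that a scheme **attains the nominal rates** if the following hold for all $X(1)$, under Assumptions 1 and 3.

- If $f$ is $\mu$-strongly convex, and either $\nu<1$ or $\mu\alpha_0>1$, then $\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2=\mathcal O(T^{-\nu})$.
- If the gradients are bounded and $\nu=1/2$, then $\mathbb Ef\big(\frac1T\sum_{t\le T}\mathbf x_i(t)\big)-f(\mathbf x^\star)=\mathcal O(T^{-1/2}\ln T)$ for each $i$.

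Unlike in [1], the strongly convex case does not assume bounded gradients.

We say that a scheme **diverges** if $\limsup_T\phi(T)^{1/T}>1$ whenever the quantizer is tight, $X(1)$ has no zero row, and $f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2$ with $0\le\mu\alpha(1)\le\delta$. This covers both pure averaging and strongly convex costs.

**The Plain Scheme.** Define
$$\Lambda=\Delta\ln\frac{e}{\Delta r_{\min}},\tag{5}$$
which equals $\Delta\ln(en/\Delta)$ for uniform $\mathbf r$.

*Theorem 1:* (a) Under Assumption 2, the plain scheme attains the nominal rates if $\omega<\eta^2/(22\Lambda)$.

(b) There is an absolute constant $C_0$ with the following property. If $\mathbf r$ is uniform, $2\le\Delta\le n-1$, and $C_0/\Lambda\le\omega\le1$, then the plain scheme diverges on a periodic network with degrees at most $\Delta$, $\eta=\delta=1/2$, $B=2$, and $D=2n$. For $\Delta=2$, its links form the bidirectional ring.

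*Corollary 1:* Fix $\eta\le1/2$ and let $\mathbf r$ be uniform. The supremum of the $\omega\le1$ for which the plain scheme attains the nominal rates on all networks with parameters $n,\Delta,\eta$ is
$$\Theta\left(\frac1{\Delta\ln(en/\Delta)}\right),\qquad 2\le\Delta\le n-1.$$
This is $\Theta(1/\ln n)$ on rings and $\Theta(1/n)$ without a degree restriction.

The loss is caused by the silence. On the networks of Theorem 1(b), the always-transmitting scheme of [1] works for every $\omega<2/3$ (Remark 2).

**The Compensated Scheme.** Put
$$\kappa=\frac{1-\delta}{\delta},\qquad \Gamma=\frac{\beta}{2-\beta}+2\kappa.\tag{6}$$
Let $t_{\rm mix}$ be a positive integer such that every product of $t_{\rm mix}$ consecutive weight matrices is within $1/2$ of $\mathbf 1\mathbf r^T$, in the operator norm induced by $\|\cdot\|_{\mathbf r}$.

*Theorem 2:* (a) Under Assumption 2, the compensated scheme attains the nominal rates if $\omega\Gamma<1$. For $\beta=1$, this condition is $\omega<\delta/(2-\delta)$.

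(b) If $\beta=1$ and $\omega>\delta/(2-\delta)$, the scheme diverges on two agents with $W_{12}(t)=W_{21}(t)=1-\delta$.

(c) If Assumptions 1 and 2 hold, $\omega\Gamma\le1/2$, and all $f_i$ vanish, then for absolute constants $c,C>0$,
$$\mathbb E\|X(T)-\mathbf 1\bar{\mathbf x}(1)\|_{\mathbf r}^2\le Cn\exp\left(-\frac{cT}{t_{\rm mix}+D/\beta}\right)\|X(1)\|_{\mathbf r}^2.\tag{7}$$

*Corollary 2:* Let $\omega>0$ be arbitrary. Take $\beta=1/(1+2\omega)$, and replace $W(t)$ by $(1-\gamma)I+\gamma W(t)$ with $\gamma=1/(1+8\omega)$. On every network satisfying Assumption 2, the compensated scheme attains the nominal rates. It also satisfies (7), with $t_{\rm mix}$ referring to the damped matrices.

*Remark 1:* Divergence is proved in mean square and for the stated schemes. It is not an information-theoretic lower bound. The constants in Theorem 1 are not optimized, and we do not claim that its dependence on $\eta$, or on a nonuniform $\mathbf r$, is sharp.

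## III. Proofs and Discussions

We first express each quantizer input in terms of the earlier quantization errors. For the plain scheme, we then bound how much future noise one error can cause. For the compensated scheme, we bound how much past noise one message can collect. Unless stated otherwise, $C$ and $\lambda\in(0,1)$ are constants that do not depend on time.

A *transmission* $a$ consists of a sender $j_a$, a receiver $i_a$, and a round $t_a$ in which their link is active. Let $\mathbf u_a$ be its quantizer input, and put
$$\mathbf e_a=Q(\mathbf u_a)-\mathbf u_a=\hat{\mathbf x}_{i_aj_a}(t_a)-\mathbf x_{j_a}(t_a),\qquad v_a=\mathbb E\|\mathbf e_a\|^2.$$
In chronological order, the $\mathbf e_a$ are square-integrable martingale differences, so they are orthogonal. Assumption 2(a),(b) gives
$$c_a:=r_{i_a}W_{i_aj_a}(t_a)\le(1-\delta)(r_{i_a}\wedge r_{j_a}).\tag{8}$$

The error $\mathbf e_b$ enters $X(t_b+1)$ along a column vector $w_b$. This vector is $c_b\iota_{i_b}$ in the plain scheme and $c_b(\iota_{i_b}-\iota_{j_b})$ in the compensated scheme. Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=I$. Define $y^b(t)=\Phi(t,t_b+1)w_b$ for $t>t_b$, and $y^b(t)=0$ otherwise. Then
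$$X(t)=Z(t)+\sum_by^b(t)\mathbf e_b,\qquad Z(t)=\Phi(t,1)X(1)-\sum_{s<t}\alpha(s)\Phi(t,s+1)\nabla f(X(s)),\tag{9}$$
where $\nabla f(X)$ has rows $\nabla f_i(\mathbf x_i)$.

Fix $a$ with sender $j$. Let $a_1,a_2,\dots$ be the earlier transmissions on its link, in rounds $t_1>t_2>\cdots$. Put $\beta_k=\beta(1-\beta)^{k-1}$, and define $\partial_aY=Y_j(t_a)-\sum_k\beta_kY_j(t_k)$ for any trajectory $Y$. Unrolling (2) yields
$$\mathbf u_a=\partial_aZ+\sum_{t_b<t_a}h(a,b)\mathbf e_b,\qquad h(a,b)=\partial_ay^b-\sum_k\beta_k\mathbb 1\{b=a_k\}.\tag{10}$$
The coefficients $h(a,b)$ are deterministic.

These coefficients decay with the lag. Any product of $nB$ consecutive weight matrices has entries at least $\eta^{nB}$, so $\|\Phi(t,s)-\mathbf 1\mathbf r^T\|\le C\lambda^{t-s}$. Suppose that $Y(t)=\Phi(t,s)U$ for $t\ge s$ and $Y(t)=0$ before. Put $\ell=t_a-s\geq0$, $k_0=\lfloor\ell/(2D)\rfloor$, and $\bar U=\mathbf r^TU$. By Assumption 2(d), the first $k_0$ predecessors of $a$ exist and satisfy $t_k-s\ge\ell/2$. Moreover,
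$$\partial_aY=(Y_j(t_a)-\bar U)-\sum_{k\le k_0}\beta_k(Y_j(t_k)-\bar U)+(1-\beta)^{k_0}\bar U-\sum_{k>k_0}\beta_kY_j(t_k).\tag{11}$$
Each of the four terms is exponentially small in $\ell$. Set $\zeta(0)=1$ and $\zeta(s)=\alpha^2(s)\mathbb E\|\nabla f(X(s))\|_{\mathbf r}^2$. Using also $t_a-t_k\le kD$ and the Cauchy–Schwarz inequality, we obtain
$$|h(a,b)|\le C\lambda^{t_a-t_b},\qquad \mathbb E\|\partial_aZ\|^2\le C\sum_{s=0}^{t_a-1}\lambda^{t_a-s}\zeta(s).\tag{12}$$

The following lemma is the source of the logarithm in Theorem 1. It uses only Assumption 2(a).

*Lemma 1:* Let $y(s)\ge0$, $\mathbf r^Ty(s)=1$, and $y(t+1)=W(t)y(t)$ for $t\geq s$. For $H\ge1$, let $g(x)=\int_0^x(\xi\wedge H)\,d\xi$. Then
$$\sum_{t\ge s}\sum_{i,j}r_i^2W_{ij}(t)^2\,\big|g(y_j(t))-g(y_i(t+1))\big|\le5\ln(eH).$$

*Proof of Lemma 1:* Define the convex nonpositive function $\chi$ by $\chi(x)=x\ln(x/H)-x$ on $[0,H]$ and $\chi(x)=-H$ for $x\geq H$. Let
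$$\Psi(x,z)=z\chi(x)+x\chi(z)-g(x\wedge z),\qquad G(y)=\sum_{i,k}r_ir_k\Psi(y_i,y_k).$$
For fixed $z>0$, the function $x\mapsto\Psi(x,z)-\frac12(z\wedge H)|x-z|$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Away from $x=z$ and $x=H$, its second derivative is
$$\frac zx\mathbb 1\{x<H\}-\mathbb 1\{x<z\wedge H\}\ge0.$$
It is therefore convex, and for $z=0$ it vanishes. In particular, the symmetric function $\Psi$ is convex in each argument separately.

Write $W=W(t)$, $y=y(t)$, and $y'=Wy$. Let $A_i$ equal $y_j$ with probability $W_{ij}$, and let $(A_k')$ be an independent copy of $(A_k)$. Two applications of Jensen's inequality give
$$\mathbb E\Psi(A_i,A_k')\ge\mathbb E\Psi(A_i,y_k')\ge\Psi(y_i',y_k')+\tfrac12(y_k'\wedge H)\big(\mathbb E|A_i-y_k'|-|y_i'-y_k'|\big).$$
The last term is nonnegative, and we keep it only when $i=k$. Multiplying by $r_ir_k$, summing, and using $\mathbf r^TW=\mathbf r^T$, we get
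$$G(y)-G(y')\ge\frac12\sum_{i,j}r_i^2W_{ij}(y_i'\wedge H)|y_j-y_i'|\ge\frac12\sum_{i,j}r_i^2W_{ij}^2|g(y_j)-g(y_i')|.$$
The second inequality holds because $W_{ij}\max(y_j,y_i')\le y_i'$.

Finally, $g(x\wedge z)\le xz/2$, so Jensen's inequality gives $0\ge G(y(t))\ge2\chi(1)-\frac12=-2\ln H-\frac52$. Summing over $t$ proves the lemma. ■

The next proposition reduces convergence to a bound on $h$.

*Proposition 1:* Let $\rho_a$ be positive weights that are bounded above and bounded away from zero, and let $\Gamma_0<1/\omega$. Suppose that
$$\sum_a\rho_ah(a,b)^2\le\Gamma_0\rho_b\ \text{ for all }b,\qquad\text{or}\qquad\sum_bh(a,b)^2\rho_b\le\Gamma_0\rho_a\ \text{ for all }a.\tag{13}$$
Then the scheme attains the nominal rates.

*Proof of Proposition 1:* There are at most $n^2$ transmissions per round. By (12), for $\theta\in(\lambda,1)$ close enough to $1$, the hypothesis still holds with $h(a,b)^2$ replaced by $\theta^{t_b-t_a}h(a,b)^2$ and $\Gamma_0$ replaced by some $\Gamma_1<1/\omega$. Choose $\epsilon>0$ with $(1+\epsilon)\omega\Gamma_1<1$. By (10) and orthogonality,
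$$v_a\le C\,\mathbb E\|\partial_aZ\|^2+(1+\epsilon)\omega\sum_bh(a,b)^2v_b.$$
Let $U_T=\sum_{t_a\le T}\rho_a\theta^{-t_a}v_a$ in the first case of (13), and $U_T=\max_{t_a\le T}\theta^{-t_a}v_a/\rho_a$ in the second. In both cases,
$$U_T\le C\sum_{s<T}\theta^{-s}\zeta(s)+(1+\epsilon)\omega\Gamma_1U_T.$$
Solve for $U_T$, and use (9) and the geometric convergence of $\Phi$. With $\psi(T)=\sum_{t_a=T}v_a$, this gives
$$\phi(T)+\psi(T)\le C\sum_{s=0}^{T-1}\theta^{T-s}\zeta(s).\tag{14}$$

Convexity and smoothness imply
$$\langle\nabla f_i(\mathbf x_i),\bar{\mathbf x}-\mathbf x^\star\rangle\ge f_i(\bar{\mathbf x})-f_i(\mathbf x^\star)-\tfrac L2\|\mathbf x_i-\bar{\mathbf x}\|^2.$$
Hence $V(t)=\mathbb E\|\bar{\mathbf x}(t)-\mathbf x^\star\|^2$ and $F(t)=\mathbb Ef(\bar{\mathbf x}(t))-f(\mathbf x^\star)\geq0$ satisfy
$$V(t+1)\le V(t)-2\alpha(t)F(t)+L\alpha(t)\phi(t)+\zeta(t)+\psi(t).$$

Suppose first that the gradients are bounded and $\nu=1/2$. By (14), $\zeta,\phi,\psi$ are $\mathcal O(\alpha^2)$, so summation gives $\alpha(T)\sum_{t\le T}F(t)=\mathcal O(\ln T)$. Also, $\mathbb E|f(\mathbf x_i(t))-f(\bar{\mathbf x}(t))|=\mathcal O(\alpha(t))$. Jensen's inequality gives the convex rate.

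Now let $f$ be $\mu$-strongly convex, and put $N(t)=\max_{s\le t}\max\{1,\phi(s),V(s)\}$. Smoothness gives $\zeta(t)\le C\alpha^2(t)N(t)$. Since $F\ge\mu V/2$,
$$\phi(t+1)\le C\alpha^2(t)N(t),\qquad V(t+1)\le(1-\mu\alpha(t))V(t)+C\alpha^2(t)N(t).$$
For large $t$, both right-hand sides are at most $N(t)$, so $N$ is bounded. The step-size condition gives $\alpha(t)-\alpha(t+1)\le\mu'\alpha^2(t)$ for some $\mu'<\mu$ and all large $t$. Induction then yields $V(t)=\mathcal O(\alpha(t))$. This completes the proof, because $\mathbb E\|X(t)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2=V(t)+\phi(t)$. ■

*Remark 2:* Proposition 1 also applies to the scheme of [1], with one transmission per agent and round. There $w_b$ is column $j_b$ of $W(t_b)$ with its diagonal entry set to zero, so $\|w_b\|_{\mathbf r}^2\le(1-\delta)^2r_{j_b}$. Since $(W-\delta I)/(1-\delta)$ is nonexpansive, we have $\|Wy-y\|_{\mathbf r}^2\le\kappa(\|y\|_{\mathbf r}^2-\|Wy\|_{\mathbf r}^2)$. Telescoping gives $\sum_ar_{j_a}h(a,b)^2\le r_{j_b}+(1+\kappa)\|w_b\|_{\mathbf r}^2$. Thus $\omega<\delta/(1-\delta+\delta^2)$ suffices when links are never silent.

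*Proposition 2:* For the plain scheme, the first condition in (13) holds with $\rho_a=(r_{i_a}\wedge r_{j_a})^2$ and $\Gamma_0=22\Lambda/\eta^2$.

*Proof of Proposition 2:* Fix $b$, and let $y=y^b/c_b$, $s=t_b+1$, and $H=1/(\Delta r_{\min})$. Then $H\geq1$, Lemma 1 applies, and $0\le y_j(t)\le\Delta H$. Define
$$S_1=\sum_{t_a\ge s}r_{i_a}^2|g(y_{j_a}(t_a))-g(y_{i_a}(t_a+1))|,\qquad S_2=\sum_{t\in\mathbb Z}\sum_jr_j^2|g(y_j(t+1))-g(y_j(t))|.$$
The jump from $0$ to $y(s)$ contributes at most $1/2$ to $S_2$. Lemma 1 therefore gives $S_1+S_2\le\frac12+5\eta^{-2}\ln(eH)$.

For each link, put $m_{ij}(t)=y_j(t)\wedge y_i(t+1)$. For $x,z\ge0$ we have $(x-z)^2\le|x^2-z^2|$. Apply this between consecutive transmissions on each link, taking round $0$ as the predecessor of the first one. The triangle inequality gives $\sum_a\rho_a(\partial_ay)^2\le2R_1+R_2$, where
$$R_1=\sum_a\rho_a\big(y_{j_a}(t_a)^2-m_{i_aj_a}(t_a)^2\big),\qquad R_2=\sum_{(j,i)\in\mathcal E}(r_i\wedge r_j)^2\sum_t|m_{ij}(t+1)^2-m_{ij}(t)^2|.$$
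On $[0,\Delta H]$ we have $\xi\le\Delta g'(\xi)$, so $R_1\le2\Delta S_1$.

To bound $R_2$, let $\mathcal N$ be a set of at most $\Delta$ agents, and let $z\ge0$ satisfy $\mathbf r^Tz\le1$. Markov's inequality gives
$$\xi\sum_{i\in\mathcal N}(r_i\wedge r_j)^2\mathbb 1\{z_i>\xi\}\le(\Delta r_j^2\xi)\wedge r_j\le\Delta r_j^2g'(\xi).$$
Integrating between $x$ and $x'$, we obtain
$$\sum_{i\in\mathcal N}(r_i\wedge r_j)^2|(x\wedge z_i)^2-(x'\wedge z_i)^2|\le2\Delta r_j^2|g(x)-g(x')|.$$
Pass from $m_{ij}(t)$ to $m_{ij}(t+1)$ through the value $y_j(t+1)\wedge y_i(t+1)$. Apply the last inequality with $z=y(t+1)$, grouping the first changes by sender and the second by receiver. This shows that $R_2\le4\Delta S_2$. Consequently,
$$\sum_a\rho_a(\partial_ay)^2\le4\Delta(S_1+S_2)\le22\Lambda/\eta^2.$$

The indicator term in (10) affects only the successor of $b$, which has weight $\rho_b$. By (8) and Minkowski's inequality,
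$$\Big(\sum_a\rho_ah(a,b)^2\Big)^{1/2}\le\sqrt{\rho_b}\Big(1+\frac{1-\eta}{\eta}\sqrt{22\Lambda}\Big)\le\frac{\sqrt{22\Lambda\rho_b}}{\eta}.\qquad■$$

*Proposition 3:* For the compensated scheme, the second condition in (13) holds with $\rho_a=1/r_{j_a}$ and $\Gamma_0=\Gamma$.

*Proof of Proposition 3:* The $\mathbf r$-adjoint of $W$ has entries $W^*_{li}=r_iW_{il}/r_l$. It is stochastic, preserves $\mathbf r$, and has the same diagonal as $W$. For $W=W(t)$ and any $q\in\mathbb R^n$,
$$\|q\|_{\mathbf r}^2-\|W^*q\|_{\mathbf r}^2=\frac12\sum_{l,i,k}r_lW^*_{li}W^*_{lk}(q_i-q_k)^2\ge\delta\sum_{t_b=t}c_b(q_{i_b}-q_{j_b})^2.$$
Here we kept the terms with $i=l$ or $k=l$. Compensation gives $\langle q,w_b\rangle_{\mathbf r}=c_b(q_{i_b}-q_{j_b})$, so (8) implies
$$\sum_{t_b=t}\frac{\langle q,w_b\rangle_{\mathbf r}^2}{r_{j_b}}\le\kappa\big(\|q\|_{\mathbf r}^2-\|W^*q\|_{\mathbf r}^2\big).\tag{15}$$

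Fix $a$ on the link $(j,i)$, and define, backward in time,
$$q(t_a)=\iota_j,\qquad q(t)=W^*(t)q(t+1)-\sum_k\beta_k\mathbb 1\{t=t_k\}\iota_j.$$
Then $\partial_ay^b=\langle q(t_b+1),w_b\rangle_{\mathbf r}$. Consider
$$J(t)=\sum_{t_b=t}\frac{h(a,b)^2}{r_{j_b}}+\kappa\|q(t)\|_{\mathbf r}^2-\kappa\|q(t+1)\|_{\mathbf r}^2.$$
By (15), $J(t)\le0$ unless $t$ is one of the $t_k$. For $t=t_k$, write $q=q(t_k+1)$ and expand the squares to get
$$J(t_k)\le\frac{(1+\kappa)\beta_k^2}{r_j}-2\beta_k\Big[W^*_{ji}(q_i-q_j)+\kappa(W^*q)_j\Big].$$
The bracket is a linear combination of the entries of $q$, with coefficients summing to $\kappa$. The coefficients are nonnegative, because $\kappa W_{jj}\ge1-\delta\ge W^*_{ji}$. Since the matrices $W^*(t)$ are stochastic, every entry of $q$ is at least $-\sum_{l<k}\beta_l/r_j$. Therefore
$$r_jJ(t_k)\le\beta_k^2+\kappa\Big(\beta_k^2+2\beta_k\sum_{l<k}\beta_l\Big).$$
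Summing over $t<t_a$ and using $\|\iota_j\|_{\mathbf r}^2=1/r_j$, we conclude that
$$r_j\sum_b\frac{h(a,b)^2}{r_{j_b}}\le\kappa+\sum_k\beta_k^2+\kappa\Big(\sum_k\beta_k\Big)^2\le\Gamma.\qquad■$$

*Proof of Theorems 1(a) and 2(a):* Combine Proposition 1 with Propositions 2 and 3, respectively. ■

*Proof of Theorem 2(c):* All constants in this proof are absolute. Put $\ell_0=t_{\rm mix}+D/\beta$. Apply (15) along $q(t)=\Phi(t',t)^*\iota_j-\mathbf 1$, noting that $\langle\mathbf 1,w_b\rangle_{\mathbf r}=0$. Telescoping over $t<s\wedge t'$ gives
$$r_j\sum_{t_b<s}\frac{y_j^b(t')^2}{r_{j_b}}\le\kappa\,4^{\,1-\max(t'-s,0)/t_{\rm mix}}.\tag{16}$$
Take $s=t_a-\ell$, and split the predecessors of $a$ at $k_0=\lfloor\ell/(2D)\rfloor$. Those with $k\le k_0$ have $t_k-s\ge\ell/2$. The others have total weight at most $(1-\beta)^{k_0}\le e^{1-\beta\ell/(2D)}$, and total squared weight at most $\Gamma(1-\beta)^{2k_0}$. Minkowski's inequality, (16), and (11) now give
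$$r_{j_a}\sum_{t_b<t_a-\ell}\frac{h(a,b)^2}{r_{j_b}}\le C\Gamma e^{-2\ell/(3\ell_0)},\qquad r_{j_a}\|\partial_aZ\|^2\le Ce^{-2t_a/(3\ell_0)}\|X(1)\|_{\mathbf r}^2.$$

Let $\theta=e^{-c/\ell_0}$ with $c$ small. Use $\theta^{-m}=1+(\theta^{-1}-1)\sum_{\ell=0}^{m-1}\theta^{-\ell}$, the first estimate above, and Proposition 3. The result is
$$r_{j_a}\sum_b\theta^{t_b-t_a}\frac{h(a,b)^2}{r_{j_b}}\le(1+Cc)\Gamma\le\tfrac32\Gamma.$$
Since $Z$ is deterministic, $v_a\le\omega\big(\|\partial_aZ\|^2+\sum_bh(a,b)^2v_b\big)$. Hence $U=\max_{t_a\le T}r_{j_a}\theta^{-t_a}v_a$ satisfies $U\le C\omega\|X(1)\|_{\mathbf r}^2+\frac34U$.

The same summation by parts, applied to (16), gives
$$\mathbb E\|X(T)-Z(T)\|_{\mathbf r}^2=\sum_{j,b}r_jy_j^b(T)^2v_b\le Cn\kappa U\theta^T.$$
Finally, $\kappa\omega\le1/4$, and $Z$ converges to $\mathbf 1\bar{\mathbf x}(1)$ with halving time $t_{\rm mix}$. This proves (7). ■

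*Proof of Corollary 2:* The damped matrices satisfy Assumption 2 with $\delta=1-\gamma$. Thus $\omega\Gamma=\frac{\omega}{1+4\omega}+\frac14<\frac12$. ■

## IV. Worst-Case Examples

In place of simulations, we give the explicit networks that prove the lower bounds. Both use the following converse to Proposition 1.

*Lemma 2:* Let $\beta=1$. Let $\mathcal P$ consist of all transmissions on some set of links, one of which is active in round $1$. If, for some integer $K$,
$$\inf_{b\in\mathcal P}\ \omega\sum_{a\in\mathcal P,\ t_a\le t_b+K}h(a,b)^2>1,$$
then the scheme diverges.

*Proof of Lemma 2:* For the quadratic costs in the definition of divergence, absorb the gradient step into the matrices $W(t)-\mu\alpha(t)I$. These are nonnegative and substochastic. Then (10) holds with a deterministic first term and new coefficients $\tilde h$. Tightness gives $v_a\ge\omega\sum_b\tilde h(a,b)^2v_b$.

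Every entry of $w_b$ is at most $1-\delta$, so $\tilde h(a,a_1)\le-\delta$. A transmission in round $1$ has a nonzero input. It follows that all transmissions on its link have $v_a>0$.

Since $\alpha(t)\to0$, the difference $\tilde h(a,b)-h(a,b)$ tends to zero as $t_b\to\infty$, uniformly over lags at most $K$. Hence there are $T_0$ and $\sigma>1$ such that $R(T)=\sum_{a\in\mathcal P,\ T_0\le t_a\le T}v_a$ satisfies $R(T+K)\ge\sigma R(T)$. Thus $R$ grows exponentially.

The vectors $w_b$ are at a distance bounded below from the constant vectors. Orthogonality therefore gives $\phi(t+1)\ge c\sum_{t_b=t}v_b$ for some $c>0$, and the claim follows. ■

*Proof of Theorem 1(b):* Place the agents on $\mathbb Z_n$. Link all pairs at cyclic distance at most $m$ in both directions, where $1\le m\le n/4$ will be chosen below. Stage $k\ge1$ consists of two rounds:

1. Each linked pair $\{u,v\}$ with $u+v\equiv k\pmod n$ averages with weights $1/2$. The other agents have self-weight $1$.
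2. Each agent $u$ puts weight $1/2$ on itself and $1/2$ on $u-1$.

This network has degree $2m$, $\eta=\delta=1/2$, $B=2$, and $D=2n$. Let $\mathcal P$ consist of the transmissions from $u$ to $u-l$, for $1\le l\le m$. Each such link is used once every $n$ stages, and the link from $1$ to $0$ is used in round $1$.

*A moving frame.* At stage $k$, give agent $u$ the position $z=2u-k\in\mathbb Z_{2n}$. Let
$$\mathcal J=\{z\in\mathbb Z_{2n}:\ z\equiv\pm1,\dots,\pm m\pmod n\}.$$
On functions of position, the first round acts by an operator $M$. It replaces $y(z)$ by $\frac12(y(z)+y(-z))$ for $z\in\mathcal J$ and changes nothing else. The second round acts by $(Py)(z)=\frac12(y(z-1)+y(z+1))$. The senders in $\mathcal P$ are the agents at positions $z\equiv1,\dots,m\pmod n$, and their receivers are at $-z$.

Fix $b\in\mathcal P$, with receiver at $z_0$. The system is invariant under translation of positions by $n$, so we may assume that $-m\le z_0\le-1$. The response to $b$, at the start of the $k$th later stage, is $\frac12y_k$. Here $y_k=(PM)^{k-1}P\mathbb 1_{z_0}$ for $k\ge1$, and $y_k=0$ for $k\le0$. A sender now at $z$ was at $z+n$ when it last used the same link. Its transmission $a\in\mathcal P$ therefore has
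$$2h(a,b)=y_k(z)-y_{k-n}(z+n)-2\cdot\mathbb 1\{b=a_1\}.\tag{17}$$

*Even and odd parts.* Write $y_k=y_k^++y_k^-$ for the decomposition under the reflection $z\mapsto-z$. Both $M$ and $P$ commute with this reflection, and $M$ fixes even functions. Hence
$$y_k^+(z)=\tfrac12\big(\pi_k(z-z_0)+\pi_k(z+z_0)\big)\qquad(k\geq1),$$
where $\pi_k$ is the $k$-step law of simple random walk on $\mathbb Z_{2n}$. The operator $M$ sets odd functions to zero on $\mathcal J$, and $P$ does not increase the $\ell^1$ norm. Telescoping gives
$$\sum_{k\ge1}\sum_{z\in\mathcal J}|y_k^-(z)|\le1.\tag{18}$$

*Two random-walk estimates.* By Stirling's formula, there is an absolute constant $c_0\in(0,1]$ such that $\pi_k(x)\ge c_0/\sqrt k$ whenever $|x|\le\sqrt k$ and $x\equiv k\pmod2$.

Also, $\pi_k(x)\le4/n$ if $x$ is at cyclic distance at least $n/2$ from $0$. To see this, attach to each integer lift $x'$ of $x$ the points $x'-2l\,\mathrm{sgn}(x')$, for $0\le l<n/4$. These sets are disjoint. By unimodality of the walk on $\mathbb Z$, each attached point is at least as likely as $x'$. Summing over the lifts proves the bound.

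*The gain.* Let $\mathcal I$ be the set of pairs $(k,z)$ with
$$4m^2\le k\le(c_0n/8)^2,\qquad1\le z\le m,\qquad z\equiv z_0+k\pmod2.$$
These pairs index distinct transmissions in $\mathcal P$, all within $K=n^2$ rounds of $b$. On $\mathcal I$, the two estimates give
$$1\ge y_k^+(z)-y_{k-n}^+(z+n)\ge\frac{c_0}{\sqrt k}-\frac4n\ge\frac{c_0}{2\sqrt k}.$$
By (18), the remaining terms of (17) have total absolute value at most $4$ over $\mathcal I$. Using $(x+\epsilon)^2\ge x^2-2|\epsilon|$ for $|x|\le1$, we obtain
$$\sum_{\mathcal I}h(a,b)^2\ge\frac{c_0^2}{16}\sum_{(k,z)\in\mathcal I}\frac1k-2\ge\frac{c_0^2m}{16}\ln\frac{c_0n}{18m}-2.\tag{19}$$
For the last step, fix $z$. The admissible $k$ have spacing two and start at or below $5m^2$, so their reciprocals sum to at least $\frac12\ln\big(c_0^2n^2/(320m^2)\big)$.

*The choice of $m$.* Put $c_1=c_0/(18e)$ and $m=\lfloor\Delta/2\rfloor\wedge\lfloor c_1n\rfloor$. The hypothesis implies $n\ge\Lambda\ge C_0$. For $C_0\ge1/c_1$, we thus have $m\ge1$ and $m\ge c_1\Delta/2$. The function $x\ln(ec_1n/x)$ increases on $(0,c_1n]$. Hence the right-hand side of (19) is at least $c_2\Lambda-2$, with $c_2=c_0^2c_1/32$.

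Take $C_0=4/c_2$. Then $\omega(c_2\Lambda-2)\ge4-2>1$, and Lemma 2 applies. Together with Theorem 1(a), this also proves Corollary 1. ■

*Proof of Theorem 2(b):* Let $\mathcal P$ contain all transmissions, and put $\gamma=1-\delta$. An error enters the receiver with coefficient $\gamma$ and the sender with coefficient $-\gamma$. This response is multiplied by $1-2\gamma$ in each later round. At lag one, the two coefficients $h(a,b)$ are $\gamma$ and $-1-\gamma$. At lag $k\ge2$, they are $\pm2\gamma^2(1-2\gamma)^{k-2}$. Therefore
$$\sum_ah(a,b)^2=\gamma^2+(1+\gamma)^2+\frac{2\gamma^3}{1-\gamma}=\frac{1+\gamma}{1-\gamma}=\frac{2-\delta}{\delta}.$$
If $\omega>\delta/(2-\delta)$, a finite part of this sum already exceeds $1/\omega$, and Lemma 2 applies. ■
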